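# Speed re-optimization over a changing path with heterogeneous arc costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing heuristics repeatedly optimize speeds, subject to time windows, on paths that differ from known ones in a few arcs. We show that this can be done exactly with a polylogarithmic number of unit-cost operations for a broad class of heterogeneous convex arc costs. The class includes piecewise quadratic costs with boundedly many pieces, and power laws with a common exponent and arc-specific coefficients and speed limits. After near-linear preprocessing of $n$ arcs, the optimal cost of any path assembled from a fixed number of existing segments and new arcs is found in $O(\log n)$ time. An optimal schedule can be maintained in $O(\log^3 n\log\log n)$ amortized time per insertion, deletion or change of a port or arc. Under the online matrix–vector conjecture, each of four natural extensions requires $n^{1/2-o(1)}$ time, and this is tight for cutting and joining paths. We also give $(1+\varepsilon)$-approximate versions for general convex costs with bounded slopes and a positive minimum cost per hour. The algorithms rest on a formula that expresses the optimal cost as an integral of fixed-speed time warps.

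**Keywords.** maritime transportation; speed optimization; nested resource allocation; local search; dynamic data structures

## 1 Introduction

Fuel is one of the largest expenses of a shipping company, and the amount burned rises steeply with sailing speed. A planner who compares two routes should therefore compare them at their best speeds. He, Zhang and Nip [10] showed how to find these speeds when each port has a time window and each arc has its own convex fuel curve. They called the problem speed optimization over a path (SOOP), and a main motivation was its use inside routing algorithms.

In that role SOOP may be solved millions of times [24], almost always on a small modification of a known route. With fixed speeds, such a modification can be evaluated in constant time [23]. Solving SOOP afresh takes at least linear time, however good the algorithm. This leads to the following question.

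> **Speed re-optimization:** When routes are edited or recombined, can the new optimal cost and speeds be found without going through the whole route again?

There are two obstacles. A single edit can change every optimal speed and many of the binding windows. Moreover, with heterogeneous costs, the trade-off between time and fuel on a long segment has no short description, even when no window binds. Our results are as follows.

- We prove that the optimal cost is the unconstrained cost plus the integral, over all prices of time, of the time warp of a fixed-speed schedule (Proposition 2).
- For the cost class of Assumption A, we evaluate any standard local search move exactly in $O(\log n)$ time after $O(n\log^2n)$ preprocessing. We also maintain an optimal schedule under edits in $O(\log^3n\log\log n)$ amortized time (Theorem 1). The same bounds hold for the optimal value of piecewise quadratic resource allocation with nested constraints (Corollary 1).
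- Under the online matrix–vector conjecture, exact updates need $n^{1/2-o(1)}$ time if one also allows cuts and joins, load changes, lateness penalties, or transit-time limits (Theorem 2). For cuts and joins we match this bound (Corollary 2).
- For general convex costs with bounded slopes and a positive minimum cost per hour, we evaluate moves within a factor $1+\varepsilon$ in time independent of $n$. If costs grow at most proportionally with the vessel's weight, this approximation also supports cuts, joins and load changes in time polylogarithmic in $n$ (Theorem 3).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 presents the algorithm, and Section 5 supplies its main subroutine. Section 6 works through an example. Section 7 contains the lower bounds and the approximations, and Section 8 closes the paper.

## 2 Literature Review

Speed optimization on a fixed route with time windows was introduced in [5] and solved exactly for identical fuel curves in [18, 13]. The algorithm of [10] handles heterogeneous curves by repeatedly fixing the most violated window. The problem is a case of resource allocation with nested constraints, for which further algorithms appear in [24, 25, 22]. Those of [24, 22] take $O(n\log n)$ time for quadratic costs. All these methods solve one instance from scratch, and some heuristics optimize speeds only at local optima [16].

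For fixed travel times, the time warp of [17] measures the violation of the windows and can be evaluated by concatenation in constant time [23]. Convex penalties on service times, again with fixed travel times, are handled with search trees in [14]. Flexible travel times with piecewise linear costs are treated in [9], where evaluation time grows linearly with the number of pieces. Trees of segment summaries are also used for time-dependent travel times [2].

When all costs are scaled copies of one function and no speed limit binds, an optimal schedule is a Euclidean shortest path through the windows, after a change of scale (see [21] for such reductions). Logarithmic queries and polylogarithmic updates are known for Euclidean shortest paths in polygons [7, 6]. Our structure is inspired by their hourglasses and by the dynamic convex hulls of [20]. Those methods use the fact that an unobstructed stretch is a straight line, which fails for heterogeneous costs. We know of no earlier exact bound for heterogeneous costs that is sublinear for arbitrary edits, or for moves with long interior segments.

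Our analysis treats each price of time separately. This is the dual form of the threshold decomposition used for total variation problems [12, 3]. The clipped recursion that we use, and its composition over blocks, appear in that setting in [15]. We also use midpoint tables for range products [1], persistence by path copying [4], partial rebuilding [19], and the familiar method of searching several sorted lists at once. The new ingredient is a representation of each concatenation by a constant number of crossing prices, together with a search that works directly on this representation.

## 3 Problem description

A route visits ports $1,\dots,n+1$. Port $i$ must be served at a time $t_i$ in a bounded window $[a_i,b_i]$, and waiting is allowed. Arc $i$ has length $d_i$, speed limits $l_i\le u_i$, and convex cost $c_i(v)$ per unit distance. Let $f_i(x)$ be the least cost of covering the arc within time $x$. As in [10], the optimal cost is

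$$
C=\min\Big\{\sum_{i=1}^n f_i(t_{i+1}-t_i)\;:\;a_i\le t_i\le b_i \text{ for all } i\Big\}, \tag{1}
$$

with $C=\infty$ for an infeasible route.

We use only the following properties. The function $f_i$ is infinite below some $\underline x_i$. It is convex, nonincreasing and Lipschitz on $[\underline x_i,\infty)$, and it equals a constant $f_i^0$ from some $\bar x_i$ on. These properties hold in the model of [10] whenever the most economical speed is positive.

For a price of time $\lambda>0$, the *response* $g_i(\lambda)$ is the smallest minimizer of $f_i(x)+\lambda x$. Our exact algorithms need the responses to have finite descriptions.

**Assumption A.** There is a fixed finite-dimensional space $\mathcal V$ of continuous functions on $(0,\infty)$, containing the constants, such that every response consists of $O(1)$ pieces from $\mathcal V$. Arithmetic operations and comparisons take unit time. So do evaluating a member of $\mathcal V$, integrating it, and finding where it becomes nonpositive on an interval on which it is nonincreasing.

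There are three main examples.

- If the $f_i$ are piecewise linear or quadratic with $O(1)$ pieces, then $\mathcal V$ consists of the affine functions and only rational operations are needed.
- If $c_i(v)=w_iv^p$ with a common $p>0$, arbitrary $w_i>0$ and arbitrary positive speed limits, then $g_i(\lambda)$ is $d_i(pw_i/\lambda)^{1/(p+1)}$ truncated to $[d_i/u_i,d_i/l_i]$. The usual cubic law for daily consumption is the case $p=2$.
- The arcs may use a fixed number of arbitrary fuel curves of the kind in [10], with arbitrary lengths and speed limits. The last unit operation is then a one-dimensional equation like the one solved by bisection in [10].

A *segment* is a sequence of one or more consecutive arcs together with their ports. If $\sigma$ ends at the port where $\tau$ begins, then $\sigma\tau$ denotes their concatenation. We keep a collection of routes with at most $n$ arcs in total, and consider two kinds of request.

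A *candidate* is a concatenation of $k$ segments, each of which is a segment of a current route or a single new arc. We want its optimal cost. Relocations, swaps, tail exchanges and cross exchanges all have bounded $k$. Reversals are covered by keeping the reversed route as a further route.

An *edit* permanently changes one window or one arc cost, or inserts or deletes one port and supplies the new adjacent arcs. Until Section 7, an arc keeps its cost function when other parts of the route change.

## 4 The proposed algorithm

**Theorem 1.** *Suppose that Assumption A holds.*

*(a) After $O(n\log^2n)$ preprocessing time, the optimal cost of any candidate with $k$ segments can be computed in $O(k\log^2(2k)\log n)$ time.*

*(b) With $O(n\log n)$ preprocessing time and memory, each edit can be carried out in $O(\log^3n\log\log n)$ amortized time. Within the same bound, in the worst case, one can compute the optimal cost of a candidate with $O(1)$ segments, or the service time of any given port in the earliest optimal schedule of a feasible route.*

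The proof has three steps. We derive a formula for the optimal cost, show how its ingredients behave under concatenation, and then represent them implicitly in a tree.

### 4.1 A formula for the optimal cost

Write $y^+=\max\{y,0\}$ and $[y]_a^b=\min\{\max\{y,a\},b\}$. Call a function on $(0,\infty)$ *regular* if it is bounded, nonincreasing, right-continuous and eventually constant. Sums, minima and maxima of regular functions are regular. For regular $h$, put

$$
I[h]=\int_0^\infty h(\lambda)^+\,d\lambda,\qquad \rho(h)=\inf\{\lambda>0:h(\lambda)\le0\}\in[0,\infty].
$$

We call $\rho(h)$ the *crossing price* of $h$. We have $h(\lambda)>0$ exactly when $\lambda<\rho(h)$. Thus $I[h]=\int_0^{\rho(h)}h$ if $\rho(h)$ is finite, and $I[h]=\infty$ otherwise.

For $y\ge\underline x_i$, we have $g_i(\lambda)>y$ exactly when $\lambda<-f_i'(y+)$. Hence $g_i$ is regular, and integrating over $y\ge x$ gives

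$$
f_i(x)=f_i^0+I[g_i-x]. \tag{2}
$$

This also holds for $x<\underline x_i$, where both sides are infinite.

**Proposition 1.** *Let $p$ and $r$ be regular, and let $\rho=\rho(p+r)$. Then*

$$
\min_{t\in\mathbb R}\big\{I[p-t]+I[r+t]\big\}=I[p+r].
$$

*If this value is finite, the smallest minimizer is $\max\{p(\rho+),-r(\rho-)\}$, with the second term omitted when $\rho=0$.*

*Proof.* At every price, $(p-t)^++(r+t)^+\ge(p+r)^+$, with equality exactly when $t$ lies between $p(\lambda)$ and $-r(\lambda)$. This settles the case $\rho=\infty$.

Otherwise, equality of the integrals means that $-r\le t\le p$ almost everywhere below $\rho$, and $p\le t\le-r$ almost everywhere above $\rho$. By monotonicity, this is equivalent to

$$
\max\{p(\rho+),-r(\rho-)\}\le t\le\min\{p(\rho-),-r(\rho+)\},
$$

with the left limits omitted when $\rho=0$. The interval is nonempty, because $p$ and $r$ are nonincreasing and $(p+r)(\rho+)\le0\le(p+r)(\rho-)$. ∎

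Now fix a price $\lambda$ and sail each arc in time $g_i(\lambda)$. Wait when early, and set the clock back to the deadline when late:

$$
T_1(\lambda)=a_1,\qquad T_{i+1}(\lambda)=\big[T_i(\lambda)+g_i(\lambda)\big]_{a_{i+1}}^{b_{i+1}}. \tag{3}
$$

The total setback $W(\lambda)=\sum_{i=1}^n(T_i(\lambda)+g_i(\lambda)-b_{i+1})^+$ is the time warp of this fixed-speed schedule. Let $F(t)$ be the optimal cost of (1) under the additional constraint $t_{n+1}\le t$.

**Proposition 2.** *For any costs as in Section 3, with or without Assumption A,*

$$
C=\sum_{i=1}^n f_i^0+\int_0^\infty W(\lambda)\,d\lambda,\qquad F(t)=C+I[T_{n+1}-t]. \tag{4}
$$

*Proof.* Let $F_j$ be the function $F$ for ports $1,\dots,j$, and put
$$C_j=\sum_{i<j}\big(f_i^0+I[T_i+g_i-b_{i+1}]\big).$$
We show by induction that $F_j(t)=C_j+I[T_j-t]$. For $j=1$, both sides are $0$ if $t\ge a_1$ and infinite otherwise.

Ignore the window of port $j+1$ for the moment. Since $f_j$ is nonincreasing, the least cost of serving that port at time $t$ is

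$$
H(t)=\min_s\{F_j(s)+f_j(t-s)\}=C_j+f_j^0+I[T_j+g_j-t],
$$

by (2) and Proposition 1. The function $H$ is nonincreasing. Writing $[a,b]$ for the window of port $j+1$, we get $F_{j+1}(t)=H(\min\{t,b\})$ for $t\ge a$. For such $t$ and every $y$,

$$
(y-\min\{t,b\})^+=(y-b)^++\big([y]_a^b-t\big)^+.
$$

Substituting $y=T_j(\lambda)+g_j(\lambda)$ and integrating proves the claim for $t\ge a$. For $t<a$, both sides are infinite.

Finally, $C=F_{n+1}(b_{n+1})=C_{n+1}$, which gives (4). ∎

### 4.2 Concatenating two segments

For a segment $\sigma$, let $C_\sigma$ be its optimal cost and $G_\sigma$ the sum of its responses. Let $P_\sigma(\lambda)$ and $Q_\sigma(\lambda)$ be the final values of recursion (3) when it is started at the opening and at the closing of the first window, respectively. Put

$$
\hat P_\sigma=G_\sigma-P_\sigma,\qquad \hat Q_\sigma=G_\sigma-Q_\sigma.
$$

The *mirror* $\sigma^R$ has the ports in reverse order, the windows $[-b_i,-a_i]$, and the same arc costs. Negating all times maps schedules of $\sigma$ to schedules of $\sigma^R$ with the same cost, and $(\sigma\tau)^R=\tau^R\sigma^R$. The *profile* of $\sigma$ consists of $C_\sigma$ and the functions $G,P,Q,\hat P,\hat Q$ of both $\sigma$ and $\sigma^R$.

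**Proposition 3.** *All profile functions are regular. For $X\in\{P,Q\}$,*

$$
G_{\sigma\tau}=G_\sigma+G_\tau,\qquad X_{\sigma\tau}=[X_\sigma+G_\tau]_{P_\tau}^{Q_\tau}, \tag{5}
$$

$$
C_{\sigma\tau}=C_\sigma+C_\tau+I[P_\sigma+P_{\tau^R}]. \tag{6}
$$

*Moreover, the prices $\alpha=\rho(X_\sigma+\hat Q_\tau)$ and $\beta=\rho(X_\sigma+\hat P_\tau)$ satisfy $\alpha\le\beta$, and*

$$
\big(X_{\sigma\tau},\ \hat X_{\sigma\tau}\big)=
\begin{cases}
(Q_\tau,\ \ G_\sigma+\hat Q_\tau), & \lambda<\alpha,\\
(X_\sigma+G_\tau,\ \ \hat X_\sigma), & \alpha\le\lambda<\beta,\\
(P_\tau,\ \ G_\sigma+\hat P_\tau), & \lambda\ge\beta.
\end{cases} \tag{7}
$$

*Proof.* Clipping to $[l,u]$ and then to $[l',u']$ is the same as clipping once, to the interval with endpoints $[l]_{l'}^{u'}$ and $[u]_{l'}^{u'}$. Hence maps of the form $t\mapsto[t+G]_P^Q$ are closed under composition, and their shifts add.

Fix $\lambda$, clip a time $t$ to the first window of $\tau$, and run (3) along $\tau$. The resulting map has the above form with shift $G_\tau$. Letting $t\to\mp\infty$ identifies its bounds as $P_\tau$ and $Q_\tau$. Taking $t=X_\sigma$ proves (5). Subtracting from $G_{\sigma\tau}$ gives

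$$
\hat X_{\sigma\tau}=[\hat X_\sigma]_{G_\sigma+\hat Q_\tau}^{G_\sigma+\hat P_\tau}.
$$

For a single arc with windows $[a,b]$ and $[a',b']$, we have $X=[t+g]_{a'}^{b'}$ and $\hat X=[-t]_{g-b'}^{g-a'}$ with $t\in\{a,b\}$. These are regular, so all profile functions are regular by induction.

Next, $X_\sigma+G_\tau>Q_\tau$ holds exactly when $\lambda<\alpha$, and $X_\sigma+G_\tau\le P_\tau$ holds exactly when $\lambda\ge\beta$. Since $\hat Q_\tau\le\hat P_\tau$, we have $\alpha\le\beta$, and (7) follows.

For (6), take a schedule of $\sigma$ ending by time $t$ and a schedule of $\tau$ starting no earlier than $t$. Then $t$ lies in the window of their common port. Serving that port at time $t$ only lengthens the two adjacent arcs, so it does not raise the cost. Hence, by (4), the optimal cost of $\sigma\tau$ with this port served at time $t$ is

$$
F_\sigma(t)+F_{\tau^R}(-t)=C_\sigma+C_\tau+I[P_\sigma-t]+I[P_{\tau^R}+t]. \tag{8}
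$$

Proposition 1 now gives (6). ∎

In each case of (7), a function of $\sigma\tau$ refers to only one function of type $P,Q,\hat P,\hat Q$ in one of the two parts. Evaluating it therefore follows a single path down a tree of segments.

### 4.3 Representing the profiles

We keep a function in one of two ways.

**Stored functions.** On each piece of $h$ we have $\int_0^\lambda h=c+\int_1^\lambda v$ for a pair $(v,c)\in\mathcal V\times\mathbb R$. We keep the first pair and a balanced search tree of the breakpoints. Each breakpoint carries the change in the pair, and each subtree carries the sum of its changes. Equal keys are merged, and keys with zero change are removed. A downward walk then obtains the pair at each visited key in constant time per step.

With at most $N\ge2$ keys, each of the following takes $O(\log N)$ time:

- evaluating $h$ or its integral;
- adding or subtracting a function with $O(1)$ pieces;
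- forming the function equal to $h_1$ below a given price and to $h_2$ from that price on.

The last operation splits both trees and joins two of the parts through one new key. With path copying [4], all these operations leave their inputs intact.

**Implicit functions.** Consider a binary tree whose leaves are segments with stored profiles. Each internal vertex represents the concatenation of its two children. Its function $G$ is either stored or kept as a list of stored terms. Its other functions are defined by (7) and a *record* of constant size, which Algorithm 1 computes.

On each interval of (7), the integrals from $0$ of the two sides differ by a constant. These *integration constants* are determined by continuity at $\alpha$ and $\beta$.

**Algorithm 1** Computing the record of $\sigma\tau$

1. For $X\in\{P,Q\}$, compute $\alpha=\rho(X_\sigma+\hat Q_\tau)$ and $\beta=\rho(X_\sigma+\hat P_\tau)$.
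2. Record these prices and the integration constants. Record the values of $X_{\sigma\tau}$ and $\hat X_{\sigma\tau}$ at $\alpha$ and $\beta$, whenever these prices are positive and finite.
3. Repeat Steps 1 and 2 for $\tau^R\sigma^R$.
4. Record $C_{\sigma\tau}$, computed from (6).

To *expand* a function at a price $\lambda$, apply (7) repeatedly and replace each $G$ by its stored terms, until only stored functions remain. The next result is proved in Section 5.

**Proposition 4.** *Let $h$ be a sum of at most two profile functions represented as above. Suppose that its expansion at any price meets at most $S$ functions, and that each stored function has at most $N$ keys. Then $\rho(h)$ can be computed in $O(S\log(2S)\log N)$ time. The same bound holds for the value, the one-sided limits and the integral of $h$ at a given price.*

Algorithm 1 consists of a constant number of such computations.

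*Proof of Theorem 1.* The profile of a single arc has $O(1)$ pieces and takes constant time to build.

(a) Suppose that a segment has a stored profile and we add one arc at either end. Algorithm 1 applies with $S=O(1)$. In every sum in (5) and (7), one term belongs to the single arc and has $O(1)$ pieces. The new profile can therefore be stored using $O(1)$ tree operations. Only $O(1)$ new key values arise in each extension, so $N=O(n)$, and the extension takes $O(\log n)$ time.

Build a balanced binary tree over the arcs of each route. For every vertex, store the profiles of all prefixes and suffixes of its segment by successive extensions. There are $O(n\log n)$ profiles, so this takes $O(n\log^2n)$ time.

A segment with at least two arcs splits into a stored suffix and a stored prefix at the lowest common ancestor of its end arcs. That ancestor is found in constant time [8]. A candidate is thus a concatenation of at most $2k$ segments with stored profiles. Place a temporary balanced tree over them and run Algorithm 1 from the bottom up, keeping each $G$ as a list. A vertex with $j$ leaves has $S=O(j)$. Each of the $O(\log(2k))$ levels therefore costs $O(k\log(2k)\log n)$ time, and the root record contains the answer.

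(b) Keep each route in a weight-balanced binary tree whose leaves are its arcs. Each internal vertex holds its record and a stored function $G$. The memory is $O(n\log n)$. At a vertex with $j$ leaves, we have $S=O(\log j)$ and $N=O(j)$.

A perfectly balanced subtree with $j$ leaves can be built in $O(j\log j)$ time. The functions $G$ are obtained by merging sorted lists. A record at height $e$ costs $O(e^3)$, so all records together cost $O(j)$.

An edit affects $O(1)$ leaves. A record depends only on the segment below its vertex, so only the $O(\log n)$ ancestors of these leaves change. We process them from the bottom up. At each one, we update $G$ in $O(\log n)$ time and rerun Algorithm 1 in $O(\log^2n\log\log n)$ time.

Balance is restored by rebuilding the highest unbalanced subtree [19]. A subtree with $j$ leaves is rebuilt only after $\Omega(j)$ edits inside it, so rebuilding adds $O(\log^2n)$ amortized time.

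A candidate with $O(1)$ segments is a concatenation of $O(\log n)$ subtrees and new arcs. A temporary tree over them has $O(\log n)$ vertices, each with $S=O(\log n)$. This gives the query bound.

It remains to find service times. By convexity, replacing two schedules by their coordinatewise minimum and maximum does not increase their total cost. The compact set of optimal schedules therefore has a least element, which serves every port at its smallest optimal time. At the first port this time is $a_1$. At the last port it is $P(0+)$, by (4). For any other port, write the route as $\sigma\tau$ with the junction at that port, and build temporary trees for $\sigma$ and $\tau$. By (8) and Proposition 1, the time is

$$
\max\{P_\sigma(\rho+),\,-P_{\tau^R}(\rho-)\},\qquad \rho=\rho(P_\sigma+P_{\tau^R}), \tag{9}
$$

with the second term omitted when $\rho=0$. Proposition 4 computes it within the stated bound. ∎

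Two consecutive service times determine the optimal speed on the arc between them. The theorem also extends to costs that are not monotone. Problem (1) is then the general resource allocation problem with nested lower and upper bounds [24].

**Corollary 1.** *Let each $f_i$ be a continuous convex piecewise quadratic function with $O(1)$ pieces on a compact interval, and infinite elsewhere. The bounds of Theorem 1 for edits and optimal costs remain valid.*

*Proof.* Let $x_i^*$ minimize $f_i$. Write $f_i=f_i^\downarrow+f_i^\uparrow$, where
$$f_i^\downarrow(x)=f_i(\min\{x,x_i^*\}),\qquad f_i^\uparrow(x)=f_i(\max\{x,x_i^*\})-f_i(x_i^*).$$
Theorem 1 applies to the costs $f_i^\downarrow$. It also applies to the costs $f_i^\uparrow$ after all times are negated, since its proof never uses the sign of a travel time. It suffices to show that the two optimal values add up to $C$.

Their sum is clearly at most $C$. Suppose that it is finite, and let $x$ and $x'$ be the travel times of the two optimal schedules. Any schedule that meets the windows and satisfies

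$$
\min\{x_i,x_i^*\}\le t_{i+1}-t_i\le\max\{x_i',x_i^*\}
$$

costs at most the sum. These are difference constraints on a path with one additional vertex for the time origin, so they are feasible unless there is a negative simple cycle.

A simple cycle that avoids the origin uses the two bounds of one arc, and these are consistent. A simple cycle through the origin runs along the path in one direction. Apart from windows, it uses only lower bounds or only upper bounds. The first schedule satisfies all the lower bounds and the second satisfies all the upper bounds, so this cycle is not negative either. ∎

## 5 An algorithm to find a crossing price

A binary search that evaluates $h$ at every step would expand it many times. Instead we search all its terms together, and expand each implicit term only once.

The algorithm keeps a nonempty interval $(lo,hi)$, a function $v\in\mathcal V$, and a collection of *active* regular functions $h_j$. It preserves three invariants:

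1. $lo=0$ or $h(lo)>0$, and $hi=\infty$ or $h(hi)\le0$.
2. $h=v+\sum_jh_j$ on $(lo,hi)$.
3. $v$ is nonincreasing on $(lo,hi)$.

Each active function has a current key $\kappa_j$. If this key is positive and finite, the value $h_j(\kappa_j)$ is available in constant time. A function whose key lies outside $(lo,hi)$ can be *advanced* as follows.

- A stored function starts at the root of its search tree. It moves right if its key is at most $lo$, and left if its key is at least $hi$. When it reaches an empty subtree, it has no breakpoint in $(lo,hi)$. Its piece on that interval is added to $v$, and it ceases to be active.
- An implicit function starts with the key $\alpha$. If $\alpha\ge hi$, the first case of (7) holds throughout $(lo,hi)$. If $\alpha\le lo$, its key becomes $\beta$, and the next advance selects the second or third case in the same way. Once the case is known, the function is replaced by the right side of (7), with $G$ replaced by its stored terms.

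**Algorithm 2** Computing $\rho(h)$

1. Set $lo=0$, $hi=\infty$ and $v=0$. Make the terms of $h$ active.
2. While some function is active:
   - If some active key lies outside $(lo,hi)$, advance that function.
   - Otherwise, let $\kappa^-$ and $\kappa^+$ be the smallest and largest active keys, and put $z=v(\kappa^-)+\sum_jh_j(\kappa_j)$. If $z>0$, set $lo=\kappa^-$. If not, set $hi=\kappa^+$.
3. Return $\inf\big(\{\lambda\in(lo,hi):v(\lambda)\le0\}\cup\{hi\}\big)$.

*Proof of Proposition 4.* An advance preserves the invariants, because every piece added to $v$ agrees with a regular function on $(lo,hi)$. When all keys lie in $(lo,hi)$, monotonicity of $v$ and of the active functions gives

$$
h(\kappa^-)\ge z\ge h(\kappa^+).
$$

The update of $lo$ or $hi$ therefore preserves the first invariant. At termination, $\rho(h)\in[lo,hi]$ and $h=v$ on $(lo,hi)$, so Step 3 returns $\rho(h)$.

Every function that becomes active belongs to the expansion of $h$ at any fixed price in the final interval. There are thus at most $S$ of them, and each is advanced $O(\log N)$ times. Every update of the interval is followed by an advance, so there are $O(S\log N)$ iterations. We keep the active keys in a balanced tree and maintain the sum of their known values. Each iteration, and each activation of a function, then takes $O(\log(2S))$ time.

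To obtain the value or integral at a given price, expand $h$ there, evaluate the stored functions, and add the integration constants where needed. This takes $O(S\log N)$ time. A one-sided limit is found in the same way by selecting the cases and pieces on the appropriate side of the price. ∎

## 6 A case study

We illustrate one concatenation on the Shanghai–Rotterdam route of [10, Section 6], with a nonbinding minimum speed of 5 knots. An arc with load $q_i$ costs $\omega_i^3/x^2$, where $\omega_i=d_iq_i^{1/3}$. Within the speed limits its response is $\omega_iy$, where $y=(2/\lambda)^{1/3}$.

Split the route at Suez, whose window is $[438,558]$. Rotterdam is served at hour 749. The sums of the $\omega_i$ on the two parts are $\Omega_\sigma\approx139{,}257$ and $\Omega_\tau\approx44{,}579$. Taken alone, each part uses all the time available to it, so $C_\sigma=\Omega_\sigma^3/558^2$ and $C_\tau=\Omega_\tau^3/311^2$.

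For $y\ge191/\Omega_\tau$, recursion (3) gives $P_\sigma=558$ and $P_{\tau^R}=\min\{\Omega_\tau y-749,\,-438\}$. Their sum crosses zero at $y=191/\Omega_\tau$, and (6) becomes

$$
C_{\sigma\tau}=C_\sigma+C_\tau+\Omega_\tau^3\Big(\frac1{191^2}-\frac1{311^2}\Big)=\frac{\Omega_\sigma^3}{558^2}+\frac{\Omega_\tau^3}{191^2}.
$$

Formula (9) serves Suez at hour 558, in agreement with [10]. The integral term is the extra fuel burned because the two parts compete for the same 120-hour window.

## 7 Limits and extensions

### 7.1 Operations that are provably harder

A *cut* permanently divides a route at a port, and a *join* permanently concatenates two routes.

**Corollary 2.** *Under Assumption A, edits, cuts, joins and queries for the optimal cost of a route can be supported in $O(\sqrt n\log^3n)$ amortized time, after $O(n\log^2 n)$ preprocessing time.*

*Proof.* Rebuild the structure of Theorem 1(a) after every $\lceil\sqrt n\rceil$ operations. In between, the modified routes are lists of $O(\sqrt n)$ old segments and new arcs in total. Each can be evaluated as a candidate. ∎

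In the online matrix–vector problem, we receive an $m\times m$ Boolean matrix and then $m$ Boolean vectors. Each product must be output before the next vector arrives. The OMv conjecture of [11] states that, for every $\delta>0$, no algorithm with error probability at most $1/3$ does this in total time $O(m^{3-\delta})$. As shown in [11], the conjecture implies the same statement with polynomial preprocessing of the matrix allowed.

**Theorem 2.** *Consider a data structure that reports exact optimal route costs for piecewise linear arc costs, and supports edits together with any one of the following:*

*(a) cuts and joins;*

*(b) changes of the cargo loaded or unloaded at a port, with arc costs affine in the load;*

*(c) changes of a linear penalty for serving a port after a due date;*

*(d) imposing or lifting a limit on the transit time between two ports.*

*Under the OMv conjecture, it cannot have polynomial preprocessing time and $O(n^{1/2-\delta})$ amortized time per operation for any $\delta\in(0,1/2)$.*

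*Proof.* Let $M$ be the matrix and put $B=m^2$. An *ordinary arc with price $\pi$* has cost $\pi(2-x)^+$ for $x\ge1$. For each column $j$, build a block of $m$ ordinary arcs with prices $iM_{ij}$, $i=1,\dots,m$. The route ends with a *probe* arc of cost $\lambda(B+1-x)^+$ for $x\ge1$. All windows are $[0,3B]$, except that the final deadline is $2n'+1$, where $n'\le B$ is the number of ordinary arcs on the route.

The vessel must save $B$ hours. Each ordinary arc offers one hour at its price, and the probe offers all $B$ hours at price $\lambda$. The optimal cost is therefore $\lambda B-\Phi(\lambda)$, where
$$\Phi(\lambda)=\sum_{\text{ordinary arcs}}(\lambda-\pi)^+.$$
Since all prices are integers, $\Phi(i+1)-2\Phi(i)+\Phi(i-1)$ is the number of ordinary arcs with price $i$. Using $O(m)$ edits of the probe and $O(m)$ queries, we obtain these numbers for $i=1,\dots,m$.

Given a vector $z$, suppose that we can remove the blocks with $z_j=0$ from these counts. The count for price $i$ is then $\sum_jM_{ij}z_j$, which gives the product. Each extension achieves this with $O(m)$ operations.

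(a) Cut the blocks apart, join those with $z_j=1$ to the probe, and reset the deadline.

(b) Let an ordinary arc carrying load $q$ have price $iM_{ij}+q$. Give block $j$ the load $D(1-z_j)$, where $D=m+1$. The blocks with $z_j=0$ then have prices above $m$.

(c) Raise the prices in block $j$ once and for all by $2D(m+1-j)$. Put $\nu_j=2D(m+1-j)-D(1-z_j)$ and $\nu_{m+1}=0$. Give the last port of block $j$ the due date $0$ and the penalty rate $\nu_j-\nu_{j+1}>0$. It is optimal to start at time $0$, and each hour spent in block $j$ then incurs a total penalty of $\nu_j$. The net prices of saving an hour are those of (b), and the cost changes by the known constant $2m\sum_j\nu_j$.

(d) Limit the transit time of each block with $z_j=0$ to $m$ hours. This fixes its travel times and its cost. Let $n'$ count only the other ordinary arcs, and add $m$ to the deadline for each fixed block.

In every case $n=O(m^2)$, and the $m$ products take $O(m^2)$ operations. The total time would be $O(m^{3-2\delta})$, contradicting the conjecture. ∎

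### 7.2 General convex costs and changing loads

We now drop Assumption A and accept a small relative error. Suppose that $g_i(\lambda)$ and $f_i^0$ can be computed in constant time. Suppose also that $\underline x_i\ge0$, that each $f_i$ is $\Gamma$-Lipschitz on its domain, and that $f_i^0\ge\gamma\bar x_i$ for some $\gamma>0$. The last condition says that sailing costs at least $\gamma$ per hour. For $0<\varepsilon\le1$, put

$$
K=\Big\lceil\varepsilon^{-1}\log_2\big(4+\Gamma/(\varepsilon\gamma)\big)\Big\rceil .
$$

**Theorem 3.** *Under these conditions, the following bounds hold for deciding feasibility exactly and computing optimal costs within a factor $1+\varepsilon$.*

*(a) After $O(nK\log n)$ preprocessing time, a candidate with $O(1)$ segments is evaluated in $O(\log K)$ time, plus $O(K)$ time whenever a new arc is used for the first time.*

*(b) Let the costs depend also on the vessel's weight $q$, which changes at the ports and lies in $[1,\Lambda]$ on every evaluated route. Suppose that the conditions above hold for every such $q$, and that*
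$$f_i(x,q)\le f_i(x,q')\le(q'/q)\,f_i(x,q)\qquad\text{for } q\le q'.$$
*Then edits, cuts, joins, cargo changes, and evaluations of candidates with $O(1)$ segments each take $O(K\varepsilon^{-1}\log^2n\log(2\Lambda))$ time.*

*Proof.* Put $\eta=\varepsilon/3$ and $\lambda_j=\eta\gamma(1+\eta)^j$ for $j\ge0$, stopping at the first value that is at least $\Gamma$. This grid has $O(K)$ points. Let $\tilde g_i(\lambda)$ be the value of $g_i$ at the first grid point greater than $\lambda$, or $\underline x_i$ if there is none. Define $\tilde f_i(x)=f_i^0+I[\tilde g_i-x]$. Then $\tilde f_i\le f_i$, and the two functions have the same domain.

For $\lambda\ge\lambda_0/(1+\eta)$ we have $\tilde g_i(\lambda)\ge g_i((1+\eta)\lambda)$. For $x\ge\underline x_i$ we also have $\int_0^{\lambda_0}(g_i-x)^+\le\lambda_0\bar x_i\le\eta f_i^0$. By (2),

$$
\tilde f_i(x)\ge f_i^0+\frac{f_i(x)-f_i^0-\eta f_i^0}{1+\eta}=\frac{f_i(x)}{1+\eta}.
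$$

So we may work with the costs $\tilde f_i$. All their profile functions are step functions on the common grid. Formulas (5) and (6) therefore concatenate two stored profiles in $O(K)$ time.

(a) Store the $O(n\log n)$ profiles used in Theorem 1(a), and answer queries as there. Now $\mathcal V$ consists of the constants and $N=O(K)$.

(b) Keep the routes in height-balanced trees supporting splits and joins, with at most $e=O(\log n)$ levels. Call the smallest weight on an arc of a segment its *base*. The weights of the other arcs exceed the base by amounts that depend only on the cargo handled inside the segment. Each vertex keeps these amounts for its first and last arcs. From them and the cargo handled at the junction, a parent obtains its own amounts and the offsets between its base and those of its children in constant time.

Each vertex stores a profile for every base in $[1,\Lambda]$ that is a power of $1+\eta/e$ and keeps all its weights at most $\Lambda$. There are $O(\varepsilon^{-1}\log n\log(2\Lambda))$ such bases. To compute an entry, round the bases of the two children down to powers of $1+\eta/e$, and concatenate the corresponding entries. Each update changes the tables of $O(\log n)$ vertices, which gives the time bound. A candidate is evaluated by concatenating $O(\log n)$ entries, rounded in the same way.

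A base is at most every weight in its segment. One rounding therefore reduces each weight by a factor of at most $1+\eta/e$. The value returned is the exact optimum for the costs $\tilde f_i$ at weights $q_i'$ satisfying $q_i/\exp(\eta)\le q_i'\le q_i$. It is thus at most the true cost, and smaller by a factor of at most $(1+\eta)\exp(\eta)\le1+\varepsilon$. No domain has changed, so feasibility is decided exactly. ∎

## 8 Conclusion

For piecewise quadratic costs, common power laws and the other costs covered by Assumption A, speed optimization with time windows admits exact move evaluation in logarithmic time and exact updates in polylogarithmic amortized time. Under the OMv conjecture, polylogarithmic updates become impossible if we add cuts and joins, changing loads, lateness penalties or transit-time limits. Under the conditions of Theorem 3, a small relative error restores them for the first two.

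Our bounds count unit-cost operations, and we have not tested the algorithms computationally. The best exponent of the logarithm in Theorem 1(b) remains open, as do matching upper bounds for parts (b)–(d) of Theorem 2. For short routes, the simplest use of this work is formula (4): a routing code that already concatenates time warps can approximate optimal fuel costs by running the same routine at a grid of prices.
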